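# Sharp Risk Bounds for Transferring a Representation from a Single Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Features learned on one task are routinely re-used on another. McNamara and Balcan (2017) bounded the resulting target risk using a transferability function $\omega$. For neural networks, they obtained $\omega$ only by imposing a condition on the learned weights. We give a form of their bound that is minimax optimal on realizable tasks for every $\omega$, including its logarithmic factor. We then remove the condition on the learned weights for threshold networks of any depth, and determine $\omega$ up to absolute constants. With $k$ hidden units feeding a majority vote, source risk $R$ guarantees target risk $O(R+\sqrt k R^2)$ from the fixed representation, and this is tight. Fine-tuning by a rank-two update improves the guarantee to $O(R)$ at every width, with a nearly optimal number of target labels.

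## 1. Introduction

A user with few labels often downloads a network trained on another task, keeps its lower layer, and trains the rest. Typically the user knows only that the network was accurate on its source task. McNamara and Balcan (2017) turned this knowledge into a target risk bound, provided that a function $\omega$ links source risk to the best target risk attainable with the same features. Their theorem leaves three questions:

- What is the best risk bound for a given $\omega$?
- What is $\omega$ for a neural network, if nothing is assumed about the learned weights?
- When does fine-tuning give a better $\omega$ than fixing the representation?

We answer the first for VC classes on realizable tasks, and the other two for networks with sign activations. The main technical step is a stability theorem: a network that predicts one task accurately must have nearly the correct first layer, whatever its upper layers are.

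We keep the notation of McNamara and Balcan. Representations $f:X\to Z$ lie in a class $F$, specialized classifiers $g:Z\to\{-1,1\}$ lie in a class $G$, and $H:=G\circ F$. The VC dimensions of $H$ and $G$ are $d_H$ and $d_G$. The source task $S$ and target task $T$ have input distributions $P_S,P_T$, risks $R_S,R_T$, and independent samples of sizes $m_S\ge d_H$ and $m_T$. The empirical source risk is $\hat R_S$. The letters $C,c$ denote positive absolute constants that may change between occurrences. We assume measurability and that minima are attained.

Section 2 reviews earlier work. Sections 3 and 4 treat fixed and fine-tuned representations, and Section 5 converts the bounds into sample sizes. Section 6 concludes, and Section 7 contains the longer proofs.

## 2. Background

The closest work is that of McNamara and Balcan (2017). Their network example uses a matrix $M$ with $2k$ independent rows: the true weights $w_i$, and the rescaled components of the *learned* weights $\hat w_i$ orthogonal to $w_i$. It requires $P_T(x)\le \text{const}\cdot P_S(x')$ whenever $\|Mx\|=\|Mx'\|$. For standard Gaussian inputs, this forces $M$ to be a multiple of a square orthogonal matrix. The estimation errors must then point in exactly orthogonal directions, which training cannot be expected to produce. They list weaker assumptions, deeper networks, and fine-tuning bounds for deterministic hypotheses as open directions.

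Much later theory obtains transferability from many diverse source tasks (Tripuraneni et al., 2020; Du et al., 2021; Xu and Tewari, 2021), with fast rates due to Watkins et al. (2023). Damian et al. (2022) prove single-task transfer for a gradient method in polynomial regression. Boursier and Flammarion (2026) analyze fine-tuning of ReLU networks that start with features aligned to the true ones. We deduce alignment from the classification risk on one task, for every learned network.

Hanneke and Kpotufe (2019; 2024) study a modulus relating the source and target excess risks of the *same* hypothesis, and find the minimax rates up to logarithms. Our Theorem 2 is a counterpart for re-used representations that has no logarithmic gap.

Exact identifiability of shallow networks is classical (Sussmann, 1992), but gives no rate. Schwarze and Hertz (1992) used statistical mechanics to compute the typical error of wide majority networks, distinguishing the collective alignment of hidden units from their individual alignment. The same distinction underlies our worst-case, finite-width bounds.

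## 3. Transfer with a Fixed Representation

Suppose $\hat g_S\circ\hat f\in H$ is learned on $S$, and let $\omega:[0,\infty)\to[0,\infty)$ be non-decreasing. The transferability property is

$$\min_{g\in G}R_T(g\circ\hat f)\le\omega\big(R_S(\hat g_S\circ\hat f)\big).\tag{1}$$

Write $\hat R:=\hat R_S(\hat g_S\circ\hat f)$ and

$$\Gamma_S:=\frac{d_H\log(em_S/d_H)+\log(2/\delta)}{m_S},\qquad \Gamma_T:=\frac{d_G+\log(2/\delta)}{m_T}.$$

Under (1), McNamara and Balcan prove the bound $\omega(\hat R+C\sqrt{\Gamma_S})+\tilde O(\sqrt{\Gamma_T})$. Two known single-task results give the following faster one.

**Theorem 1.** *Suppose the source learner's output satisfies (1). There is a target learner, which does not know $\omega$, whose output $\hat h$ satisfies with probability at least $1-\delta$*

$$R_T(\hat h)\le\omega(r)+C\sqrt{\omega(r)\Gamma_T}+C\Gamma_T,\qquad r:=\hat R+C\sqrt{\hat R\,\Gamma_S}+C\Gamma_S.$$

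*Proof.* With probability at least $1-\delta/2$, every $h\in H$ has $R_S(h)\le\hat R_S(h)+C(\hat R_S(h)\Gamma_S)^{1/2}+C\Gamma_S$ (Boucheron et al., 2005, Section 5.1). On this event, (1) gives $R^*:=\min_gR_T(g\circ\hat f)\le\omega(r)$.

For any class of VC dimension at most $d_G$ and best risk $R^*$, the generally improper learner of Mathiasen et al. (2026, Theorem 1) has risk at most $R^*+C\sqrt{R^*\Gamma_T}+C\Gamma_T$ with probability at least $1-\delta/2$. Apply it to $G\circ\hat f$, conditionally on the source sample. □

For a single task, improper learning removes the logarithm in $\Gamma_S$ (Hanneke, 2016). In transfer, no learner can remove it.

**Theorem 2.** *Fix $\omega$ and integers $m_S\ge d\ge d'\ge1$ and $m_T\ge1$. There are classes with $d_H\le3d$ and $d_G=d'$ for which the following holds. For every learner that sees both samples, there are tasks that are realizable with a common representation, satisfy (1) for all $\hat f\in F$ and $\hat g_S\in G$, and with probability at least $1/16$ give*

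$$R_T(\hat h)\ge c\min\left\{\omega\Big(\frac{c\,d\log(em_S/d)}{m_S}\Big)+\frac{d'}{m_T},\ \frac d{m_T},\ 1\right\}.$$

Theorem 1 with $\hat R=0$ attains the first entry, and learning from scratch attains the second. This determines the worst-case realizable rate for every $\omega$, up to absolute constants inside and outside $\omega$.

### 3.1. Neural Networks with a Fixed Representation

We now prove (1) for all learned networks at once. Let $X=\mathbb R^n$ with $n\ge\max(k,2)$. Let $F$ consist of the maps $f_U(x):=\mathrm{sign}(Ux)$, where $U$ is a $k\times n$ matrix with unit rows $u_i$. Let $G$ be any class of Boolean functions on $\{-1,1\}^k$ that is closed under permuting and negating coordinates. It may thus contain any number of further layers.

The *majority case* is the architecture of McNamara and Balcan with sign activations. Here $k$ is odd and $G=\{z\mapsto\mathrm{sign}(v\cdot z):v\in\{-1,1\}^k\}$.

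Let $\gamma$ be the standard Gaussian measure. We make two assumptions, both about the tasks alone.

- **Shared representation.** There are a matrix $W$ with orthonormal rows $w_i$, and $g_S,g_T\in G$, such that $R_S(g_S\circ f_W)\le\epsilon$ and $R_T(g_T\circ f_W)\le\epsilon$.
- **Coverage of directions.** Every set $E$ invariant under positive scaling has $\gamma(E)\le c_SP_S(E)$ and $P_T(E)\le c_T\gamma(E)$.

For invertible $M$, the assumptions of McNamara and Balcan imply these. To see this, change variables to $Mx$ and average their density inequality over rotations.

A hidden unit can be learned only if it affects the source labels. Its *influence* is the probability, under uniform input to $g_S$, that flipping its coordinate changes $g_S$. Let $\iota$ be the smallest influence.

**Theorem 3.** *Write $\rho:=c_S(R+\epsilon)$. For every $\hat f\in F$ and every Boolean function $\hat g_S$, property (1) holds with*

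*(a) $\omega(R)=\epsilon+Cc_T\,\rho/\iota$, whenever $\iota>0$;*

*(b) $\omega(R)=\epsilon+Cc_T(\rho+\sqrt k\rho^2)$, in the majority case.*

Part (a) depends on width and depth only through $\iota$. It is tight for every $g_S$ when $n>k$ and $G$ contains the coordinate functions. Indeed, take Gaussian inputs and $\epsilon=0$. Rotate the least influential unit through an angle $\alpha\le\pi/2$ towards a direction orthogonal to all the $w_i$. The source risk is $\iota\alpha/\pi$. If the target is that unit's original output, the best target risk is $\alpha/\pi$.

For majority, $\iota$ has order $k^{-1/2}$, so (b) improves on (a) by up to a factor $\sqrt k$. It is also tight.

**Theorem 4.** *Consider the majority case with $n>k$, $P_S=P_T=\gamma$ and $\epsilon=0$. For each $R\in(0,1]$, there are tasks and a network $\hat g_S\circ\hat f\in H$ of source risk at most $R$ such that every Boolean function $g$ has*

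$$R_T(g\circ\hat f)\ge c\min\{1,\ R+\sqrt kR^2\}.$$

So the width-free linear $\omega$ of McNamara and Balcan fails without their condition on $\hat f$. A network can have source risk $k^{-1/4}$ while every classifier built on its features has constant target risk.

## 4. Transfer with a Fine-Tuned Representation

In fine-tuning, we use $\hat f$ to choose a class $\hat F\subseteq F$ and then learn $T$ over $G\circ\hat F$. The property required becomes

$$\min_{h\in G\circ\hat F}R_T(h)\le\omega\big(R_S(\hat g_S\circ\hat f)\big).\tag{2}$$

Since $\hat F$ is independent of the target sample, the proof of Theorem 1 applies under (2), with $d_G$ replaced by the VC dimension of $G\circ\hat F$. No stochastic hypotheses are needed. The difficulty is to find a class $\hat F$ that improves $\omega$ while keeping this dimension well below $d_H$.

### 4.1. Neural Networks with Rank-Two Fine-Tuning

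In the example behind Theorem 4, many small weight errors cancel in the source vote and add up in the target vote. This turns out to be the only obstruction. It can be corrected by a low-rank update, of the kind used in practice by Hu et al. (2022).

Define $\Theta(U,W):=\sum_i\|u_i-w_i\|$. Given $\hat f=f_U$, let $\tilde U$ minimize $\Theta(U,\tilde U)$ among matrices with orthonormal rows. This step uses no labels. Set

$$\hat F:=\{f_V:\ V\text{ has orthonormal rows and }\mathrm{rank}(V-\tilde U)\le2\}.$$

**Theorem 5.** *In the majority case, for every $\hat f\in F$ and every Boolean function $\hat g_S$, property (2) holds with*

$$\omega(R)=\epsilon+Cc_Sc_T(R+\epsilon).$$

*The VC dimension of $G\circ\hat F$ is at most $Cn\log(2k)$.*

Fine-tuning therefore trades the term $\sqrt kR^2$ for $n\log(2k)/m_T$. When $n\ge2k$, this price is necessary up to logarithms for a user who lacks the source sample.

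**Theorem 6.** *In the setting of Theorem 4, let $n-k\ge C$. Consider any learner that sees the weights of $\hat g_S\circ\hat f$, the number $R$, and the target sample. There are tasks and a network of source risk at most $R$ such that, with probability at least $1/2$,*

$$R_T(\hat h)\ge c\min\Big\{1,\ R+\sqrt kR^2,\ \frac{n-k}{m_T\log(em_T)}\Big\}.$$

## 5. Applications

Take the majority case with $\epsilon=0$ and constant $c_S,c_T,\delta$. Then $d_G\le k$ and $d_H=\tilde O(nk)$. Let the source learner return any network that fits its sample. The following sample sizes suffice for target risk $\beta$.

| Method | $m_S$ | $m_T$ | Condition on learned weights |
|---|---|---|---|
| From scratch | $0$ | $\tilde O(nk/\beta)$ | none |
| McNamara and Balcan | $\tilde O(nk/\beta^2)$ | $\tilde O(k/\beta^2)$ | as in Section 2 |
| Fixed (Theorems 1 and 3) | $\tilde O(nk/\beta+nk^{5/4}/\sqrt\beta)$ | $O(k/\beta)$ | none |
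| Rank two (Theorems 1 and 5) | $\tilde O(nk/\beta)$ | $O(n\log(2k)/\beta)$ | none |

For $\beta\le k^{-1/2}$, the fixed representation needs no more source data than fine-tuning, and it needs fewer target labels. For larger $\beta$, fine-tuning tolerates a less accurate source network.

## 6. Conclusion

We found the optimal realizable risk bound under the transferability property. For threshold networks, we derived the property from assumptions on the tasks alone, with tight dependence on width. The results identify a way in which fixed features fail and show that a rank-two update repairs it.

Our network results use sign activations, orthonormal true weights, and a learned first layer of the true width. Relaxing these assumptions and making the learners computationally efficient remain open.

## 7. Additional Proofs

Write $\mathrm{dis}(h,h'):=\gamma(h\ne h')$, $h_{v,U}:=\mathrm{sign}(v\cdot f_U)$ and $\mu(t):=\min(t,\sqrt t)$. Let $\Theta^*(U,W)$ be the minimum of $\Theta(U,W)$ over permutations and sign changes of the rows of $W$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm.

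### 7.1. Proof of Theorem 2

We combine the missing-points construction from lower bounds on proper learning (Auer and Ortner, 2007; Bousquet et al., 2020) with a code and with random hashing (Impagliazzo et al., 1989).

*The classes.* Let $q$ be the least integer with $q\ge2^{48}$ and $q\log q\ge8m_S/d$. Then $1/(2q)\ge cd\log(em_S/d)/m_S$. A Hamming ball of radius $d/2$ in $[q]^d$ has at most $2^dq^{d/2}$ points. Greedy selection therefore gives a code $\mathcal C\subseteq[q]^d$ with pairwise distances above $d/2$ and $|\mathcal C|\ge2^{-d}q^{d/2}$. We choose a map $\tau:\mathcal C\to\{-1,1\}^d$ below.

Let $X$ consist of $[d]\times[q]$ and further points $x_0,\dots,x_d,z_1,\dots,z_{d'}$. Let $Z=\{-1,1,z_1,\dots,z_{d'}\}$, and let $G$ consist of all classifiers that fix $-1$ and $1$. For $a\in\mathcal C$, let $f_a(i,j)$ equal $1$ if $j=a_i$ and $-1$ otherwise. Also let $f_a(x_0)=1$, $f_a(x_l)=\tau(a)_l$ for $l\ge1$, and $f_a(z_l)=z_l$. With $F=\{f_a\}$, we have $d_G=d'$ and $d_H\le2d+d'$.

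*The source task.* Draw $a$ uniformly. Let $P_S$ be uniform on $\{(i,j):j\ne a_i\}$, with all labels $-1$. Every $b\neq a$ has $R_S(g\circ f_b)\ge1/(2q)$ for all $g$.

Given the source sample, $a$ is uniform on the set $\mathcal V$ of consistent codewords. Each of the $(dq)^{m_S}$ possible samples has probability $(|\mathcal V|/|\mathcal C|)(d(q-1))^{-m_S}$. Hence

$$\Pr(|\mathcal V|<2^{d+6})\le2^{d+6}e^{2m_S/q}/|\mathcal C|\le2^{2d+6}q^{-d/4}\le1/16.$$

For fixed $\mathcal V$ and uniformly random $\tau$, the frequency of each value of $\tau$ on $\mathcal V$ has mean $2^{-d}$ and variance at most $2^{-d}/|\mathcal V|$. The expected total variation distance of these frequencies from uniform is thus at most $\frac12\sqrt{2^d/|\mathcal V|}$. We can therefore fix $\tau$ so that the joint law of the source sample and $\tau(a)$ is within $1/8$ of the law under which $\tau(a)$ is independent and uniform.

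*The target task.* Put $\beta:=\min\{\omega(1/(2q)),d/(2m_T),1\}$. Give each of $x_1,\dots,x_d$ mass $\beta/d$, give $x_0$ the rest, and label by $f_a$. The representation $f_a$ has target risk zero. Every other representation has target risk at most $\beta$, so (1) holds.

The learner's risk on $x_1,\dots,x_d$ lies in $[0,\beta]$. If $\tau(a)$ were independent and uniform, its mean would be at least $\frac\beta2(1-\beta/d)^{m_T}\ge\beta/4$. Its true mean is therefore at least $\beta/8$, and it is at least $\beta/16$ with probability at least $1/16$.

Alternatively, spread mass $\beta':=\min\{d'/(2m_T),1\}$ evenly over the $z_l$, label them at random, and give $x_0$ the rest. Every representation now admits zero target risk, so (1) holds. The same argument gives risk at least $\beta'/16$ with probability at least $1/16$. Using the larger of $\beta$ and $\beta'$ proves the theorem. □

### 7.2. Proof of Theorem 3

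Let $\hat f=f_U$ and $R=R_S(\hat g_S\circ\hat f)$. By the symmetry of $G$, we may relabel $W$ so that $\Theta:=\Theta(U,W)=\Theta^*(U,W)$. Disagreement sets of networks are invariant under positive scaling, so

$$\mathrm{dis}(g_S\circ f_W,\hat g_S\circ f_U)\le\rho,\qquad R_T(g_T\circ f_U)\le\epsilon+c_T\,\mathrm{dis}(g_T\circ f_W,g_T\circ f_U).$$

For (a), Lemma 1 gives $\min(1,\Theta)\le C\rho/\iota$. The $i$th units of the two networks disagree with probability at most $\|u_i-w_i\|$. By the union bound, the last disagreement above is at most $\min(1,\Theta)$.

For (b), Lemma 1 gives $\Theta\le C(\sqrt k\rho+k\rho^2)$, and Lemma 3 bounds that disagreement by $C\Theta/\sqrt k$. □

**Lemma 1.** *Let $W$ have orthonormal rows and $U$ unit rows. Let $g,\hat g$ be Boolean functions, where $g$ has smallest influence $\iota$. Then*

$$\mathrm{dis}(g\circ f_W,\hat g\circ f_U)\ge c\,\iota\min(1,\Theta^*(U,W)).$$

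*If $k$ is odd and $g$ is a signed majority, the left side is also at least $c\,\mu(\Theta^*(U,W))/\sqrt k$.*

*Proof.* We select a random set of true units that are close to their thresholds. We show that far fewer learned units are close to theirs, and use Lemma 2 to conclude that these cannot predict the output.

Assume $w_i=e_i$, and in the majority case absorb the signs into $W$. Put $h=g\circ f_W$ and $\hat h=\hat g\circ f_U$.

*Step 1: matching.* For $i,j\le k$, define

$$\theta_i:=\min_j\sqrt{1-u_{ji}^2},\qquad r_j:=\min_{i\le k}\sqrt{1-u_{ji}^2},\qquad\vartheta:=\sum_i\theta_i.$$

Indices with $\theta_i<1/\sqrt2$ have distinct minimizers $j$, and can be matched to them at cost at most $\sqrt2\theta_i$. Match the rest arbitrarily, choosing signs so that each costs at most $\sqrt2\le2\theta_i$. Since also $r_j\le\|u_j\pm e_i\|$ for all $i\le k$, we get

$$\textstyle\sum_jr_j\le\Theta^*(U,W)\le2\vartheta.\tag{3}$$

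*Step 2: selecting coordinates.* Fix $\eta\in(0,1/4]$ and put $t_i:=\eta\theta_i$. Since $e^{-x^2/(2t^2)}\le e^{-x^2/2}$ for $0<t\le1$, the law of $x_i$ is a mixture. With probability $t_i$, it is $t_iz_i$ for a standard Gaussian $z_i$. Otherwise it has an even density bounded by $1$.

Make these choices independently, and let $J\subseteq[k]$ be the set of coordinates using the first component. Put $L:=|J|$ and $N:=\mathbb EL=\eta\vartheta$. Let $\mathcal G$ be the $\sigma$-field generated by $J$ and the coordinates of $x$ outside $J$.

Given $\mathcal G$, the vector $z=(z_i)_{i\in J}$ is standard Gaussian and $u_j\cdot x=b_j+a_j\cdot z$, where $a_j=(t_iu_{ji})_{i\in J}$ and $b_j=\sum_{i\notin J}u_{ji}x_i$. Define

$$\nu_j^2:=\sum_{i\in[n]\setminus J}u_{ji}^2,\qquad\lambda:=\sum_j\min(1,\|a_j\|/\nu_j).$$

These depend only on $J$. We claim that

$$\mathbb E\lambda\le24\sqrt\eta\,N.\tag{4}$$

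Fix $j$, let $i_0$ attain $r:=r_j$, and put $Y:=\sum_{i\in J\setminus\{i_0\}}u_{ji}^2$. Then $\theta_{i_0}\le r$ and $\mathbb EY\le\eta r^2$. Also, $Y$ is independent of the event $i_0\in J$.

- The event $i_0\in J$ has probability at most $\eta r$. On it, $\|a_j\|^2\le\eta^2(r^2+Y)$ and $\nu_j^2=r^2-Y$. So $\|a_j\|/\nu_j\le2\eta$ unless $Y>r^2/2$, which has probability at most $2\eta$. This case contributes at most $4\eta^2r$.
- If $i_0\notin J$, then $\|a_j\|\le\eta\sqrt Y$ and $\nu_j^2=1-Y$. The case $Y\le3/4$ contributes at most $2\eta\,\mathbb E\sqrt Y\le2\eta^{3/2}r$.
- Each summand of $Y$ is at most $1/2$. If $Y>3/4$, the off-diagonal terms of $Y^2$ therefore sum to at least $Y^2-Y/2\ge3/16$. Their sum has mean at most $\eta^2r^4$, so $\Pr(Y>3/4)\le6\eta^2r$.

The total is at most $12\eta^{3/2}r_j$. Summing over $j$ and using (3) proves (4).

*Step 3: forcing errors.* Let $\phi$, $\Phi$ and $\Lambda$ be as in Lemma 2. Let $\sigma$ list the signs of the $x_i$ with $i\in[k]\setminus J$. These signs are uniform given $J$.

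Given $(J,\sigma)$, the coordinates outside $J$ are independent with densities at most $2$. A linear combination, with unit coefficient vector, of independent variables with densities at most $K$ has density at most $\sqrt2K$ (Rudelson and Vershynin, 2015, Theorem 1.2). So $b_j$ has conditional density at most $3/\nu_j$. Since $\int\min(1,a^2/b^2)\,db=4|a|$, we obtain

$$\mathbb E[\Lambda\mid J,\sigma]\le12\lambda.$$

The quantity $\mathbb E[h\Phi\mid\mathcal G]$ depends only on $(J,\sigma)$. Call this pair *sensitive* if $L\ge1$ and $|\mathbb E[h\Phi\mid\mathcal G]|\ge c_1\sqrt L$. The absolute constant $c_1$ is fixed in Step 4.

Suppose the pair is sensitive and $\lambda\le c_2L$. With conditional probability at least $1/2$, we have $\Lambda\le24c_2L$. For small enough $c_2$, Lemma 2 then gives $|\mathbb E[\hat h\Phi\mid\mathcal G]|\le c_1\sqrt L/2$. By Cauchy–Schwarz,

$$c_1\sqrt L/2\le|\mathbb E[(h-\hat h)\Phi\mid\mathcal G]|\le C\sqrt{L\Pr(h\ne\hat h\mid\mathcal G)}.$$

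It follows that

$$\mathrm{dis}(h,\hat h)\ge c\Pr\big((J,\sigma)\text{ is sensitive and }\lambda\le c_2L\big).\tag{5}$$

By (4), there is an absolute $\eta_0\le1/4$ such that $\mathbb E\lambda\le c_2N/2$ whenever $\eta\le\eta_0$.

*Step 4: counting sensitive pairs.* The function $\phi$ is odd, and

$$c_0:=\mathbb E[\phi(z_i)\,\mathrm{sign}(z_i)]=\sqrt{2/\pi}\,(1-e^{-1/2})>0.$$

For general $g$, take $\eta=\eta_0/\max(1,\vartheta)$, so that $N=\eta_0\min(1,\vartheta)\le1/4$. Then

$$\Pr(L=1,\ \lambda\le c_2)\ge N-N^2-N/2\ge N/4.$$

Given $J=\{i\}$, the output depends on the sign of $z_i$ with probability at least $\iota$. In that event $|\mathbb E[h\Phi\mid\mathcal G]|=c_0$. With $c_1\le c_0$, the first claim follows from (3) and (5).

For majority, take $\eta=\eta_0$. Let $s_0$ be the sum of the signs in $\sigma$, and let $S_m$ denote a sum of $m$ independent uniform signs. Then

$$\mathbb E[h\Phi\mid\mathcal G]=c_0L\Pr(S_{L-1}=-s_0).$$

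Since $k$ is odd, $s_0$ has the parity of $L-1$. For $L\ge1$, Stirling's formula gives $\Pr(S_{L-1}=-s_0)\ge c/\sqrt L$ whenever $|s_0|<\sqrt L$. It also gives $\Pr(|S_{k-L}|<\sqrt L)\ge c\sqrt{L/k}$. So for a small absolute $c_1$, the pair is sensitive with probability at least $c\sqrt{L/k}$ given $J$.

Put $L':=L\,\mathbf 1(\lambda\le c_2L)$. Then $\mathbb EL'\ge N-\mathbb E\lambda/c_2\ge N/2$ and $\mathbb EL'^2\le N+N^2$. Hence

$$\mathrm{dis}(h,\hat h)\ge\frac{c\,\mathbb E\sqrt{L'}}{\sqrt k}\ge\frac{c\,(\mathbb EL')^{3/2}}{\sqrt{k\,\mathbb EL'^2}}\ge\frac{c\,\mu(N)}{\sqrt k}.$$

The first inequality is (5) and the second is Hölder's. Now apply (3). □

The next lemma says that a function of halfspaces is nearly uncorrelated with a certain sum of $L$ nonlinear terms, unless order $L$ of the halfspaces pass near the origin. Its proof reveals a random set of measurements, in the spirit of pinning arguments (Montanari, 2008), and then integrates by parts as in Stein's method.

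**Lemma 2.** *Let $z$ be standard Gaussian in $\mathbb R^L$. Define*

$$\psi(t):=\cos t-e^{-1/2},\qquad\phi(t):=t\psi(t)-\psi'(t),\qquad\Phi:=\textstyle\sum_i\phi(z_i).$$

*Let $\hat h\in[-1,1]$ be a function of the signs of finitely many forms $y_j=b_j+a_j\cdot z$. With $\Lambda:=\sum_{j:a_j\ne0}\min(1,\|a_j\|^2/b_j^2)$,*

$$(\mathbb E[\hat h\Phi])^2\le C(\Lambda+\sqrt{L\Lambda}).$$

*Proof.* Discard constant forms, and normalize so that $\|a_j\|=1$ and $b_j\ge0$. Put $\ell_j:=\min(1,b_j^{-2})$. We apply $\psi$ to vectors coordinatewise. It is $1$-Lipschitz with Gaussian mean zero, and integration by parts gives

$$K:=\mathbb E\phi^2=\mathbb E[\phi'\psi]=\mathbb E\psi^2+\mathbb E\psi'^2.$$

We construct a random variable that is close to $\Phi$ and orthogonal to $\hat h$.

*Step 1: revealing forms.* Let $\kappa(y):=y^{-4}$ for $y>0$, and $\kappa(y):=\infty$ otherwise. Given $z$, put each $j$ in a set $A$ independently with probability $1-e^{-\kappa(y_j)}$. The functions $1-e^{-\kappa(y)}$ and $\kappa''(y)^2e^{-\kappa(y)}\mathbf 1(y>0)$ are bounded, and are at most $Cy^{-4}$ for $y>0$. Since $\Pr(y_j\le b_j/2)\le e^{-b_j^2/8}$, we get

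$$\Pr(j\in A)\le C\ell_j^2,\qquad\|\kappa''(y_j)\mathbf 1(j\notin A)\|_2\le C\ell_j.\tag{6}$$

A bit with mean $p$ has entropy at most $2\sqrt p$. So both $\mathbb E|A|$ and the Shannon entropy $\mathrm{Ent}(A)$ are at most $C\Lambda$.

Let $\Pi_A$ be the projection onto the span of $\{a_j:j\in A\}$, and put $Q:=I-\Pi_A$. Let $\mathcal R$ be the $\sigma$-field generated by $A$ and $\Pi_Az$. It determines $\hat h$, because $y_j$ is known for $j\in A$ and positive for $j\notin A$.

Given $\mathcal R$, the vector $z$ has density proportional to $e^{-\mathcal E}$ on the affine space $\Pi_Az+\mathrm{range}(Q)$, where

$$\mathcal E(z)=\|z\|^2/2+\textstyle\sum_{j\notin A}\kappa(y_j).$$

The domain of $\mathcal E$ is convex and $\nabla^2\mathcal E\succeq I$. Under such a density, every function $\xi$ has $\mathrm{Var}(\xi)\le\mathbb E\|\nabla\xi\|^2$ (Brascamp and Lieb, 1976). Applying this to $\xi$ and $\xi^2$ shows that every conditionally centered $1$-Lipschitz function satisfies

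$$\mathbb E[\xi^2\mid\mathcal R]\le1,\qquad\mathbb E[\xi^4\mid\mathcal R]\le5.\tag{7}$$

*Step 2: the conditional mean is small.* Put $\bar\psi:=\mathbb E[\psi(z)\mid\mathcal R]$. We show that $\mathbb E\|\bar\psi\|^2\le C\Lambda$.

Suppose functions $X_B(z)$ satisfy $\mathbb Ee^{X_B}\le1$ for every fixed set $B$. Then

$$\mathbb EX_A\le\mathrm{Ent}(A).\tag{8}$$

This is a standard selection bound (compare Russo and Zou, 2016). With $p_B=\Pr(A=B)$, it follows from Jensen's inequality and $\mathbb E[p_Ae^{X_A}]\le\sum_Bp_B\mathbb Ee^{X_B}\le1$.

Taking $X_B=\|\Pi_Bz\|^2/4-|B|/2$ gives $\mathbb E\|\Pi_Az\|^2\le C\Lambda$. For fixed $B$, put $m_B:=\mathbb E[\psi(z)\mid\Pi_Bz]$. Replacing $\Pi_Bz$ by an independent copy turns this mean into zero. Since $\psi$ is $1$-Lipschitz, it follows that $\|m_B\|^2\le\|\Pi_Bz\|^2+|B|$. Thus $\mathbb E\|m_A\|^2\le C\Lambda$.

Write $\bar\psi=\bar\psi_A$, where each $\bar\psi_B$ is a bounded function of $\Pi_Bz$. Gaussian concentration says that $\mathbb Ee^{\xi-\mathbb E\xi}\le e^{t^2/2}$ for $t$-Lipschitz $\xi$. Applied given $\Pi_Bz$, it shows that (8) holds for $X_B=\bar\psi_B\cdot(\psi(z)-m_B)-\|\bar\psi_B\|^2/2$. Since $\mathbb E[\bar\psi\cdot\psi(z)]=\mathbb E\|\bar\psi\|^2$, we obtain

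$$\tfrac12\mathbb E\|\bar\psi\|^2\le\mathrm{Ent}(A)+\mathbb E[\bar\psi\cdot m_A]\le\mathrm{Ent}(A)+\tfrac14\mathbb E\|\bar\psi\|^2+\mathbb E\|m_A\|^2.$$

This proves the claim.

*Step 3: integration by parts.* Given $\mathcal R$, define

$$V:=Q(\psi(z)-\bar\psi),\qquad\Xi:=\nabla\mathcal E\cdot V-\mathrm{div}\,V,$$

with derivatives taken within the affine space. We have $\psi(z)-V=\bar\psi+\Pi_A(\psi(z)-\bar\psi)$. Step 2, together with (7) applied along an orthonormal basis of the range of $\Pi_A$, gives $\mathbb E\|\psi(z)-V\|^2\le C\Lambda$.

There are no boundary terms in conditional integration by parts, since $e^{-\kappa}$ vanishes to infinite order at zero. Hence $\mathbb E[\Xi\mid\mathcal R]=0$, and

$$\mathbb E[\Xi\Phi]=\mathbb E[\nabla\Phi\cdot V]\ge LK-C\sqrt{L\Lambda}.$$

Integrating by parts twice gives

$$\begin{aligned}\mathbb E\,\Xi^2&=\mathbb E[V^\top(\nabla^2\mathcal E)V]+\mathbb E\,\mathrm{tr}[(\nabla V)^2]\\&\le L\,\mathbb E\psi^2+\textstyle\sum_j\mathbb E[\mathbf 1(j\notin A)\kappa''(y_j)(a_j\cdot V)^2]+L\,\mathbb E\psi'^2\\&\le LK+C\Lambda.\end{aligned}$$

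The first inequality uses $\mathbb E\|V\|^2\le L\,\mathbb E\psi^2$ and $\nabla V=Q\,\mathrm{diag}(\psi'(z_i))\,Q$. The second uses Cauchy–Schwarz, (6), and (7) with $\xi=a_j\cdot V$.

Since $\mathbb E\Phi^2=LK$, we get $\|\Phi-\Xi\|_2^2\le C(\Lambda+\sqrt{L\Lambda})$. Finally, $\mathbb E[\hat h\Phi]=\mathbb E[\hat h(\Phi-\Xi)]$. □

**Lemma 3.** *If $k$ is odd, $W$ has orthonormal rows and $U$ has unit rows, then $\mathrm{dis}(h_{v,W},h_{v,U})\le C\,\Theta(U,W)/\sqrt k$ for all $v\in\{-1,1\}^k$.*

*Proof.* Assume $w_i=e_i$, $v=(1,\dots,1)$ and $\Theta:=\Theta(U,W)\le\sqrt k$. Put $\delta_i=u_i-e_i$, $\theta_i=\|\delta_i\|$ and $s=\sum_{i\le k}\mathrm{sign}(x_i)$. Let $D$ count the hidden units that disagree.

For distinct $i,j\le k$, exchangeability gives $\mathbb E[x_ix_j\mid s]=\frac2\pi\frac{s^2-k}{k(k-1)}$. Therefore $\mathbb E[(a\cdot x)^2\mid s]\le(2+s^2/k)\|a\|^2$ for every vector $a$.

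At most $4\Theta$ indices have $\theta_i>1/4$. Consider distinct $i,j$ with $0<\theta_i,\theta_j\le1/4$. Let $x'$ be $x$ with these two coordinates set to zero, and put $Y=|\delta_i\cdot x'|/\theta_i+|\delta_j\cdot x'|/\theta_j$.

If both units disagree, then $|x_l|\le|\delta_l\cdot x|\le\theta_l(Y+|x_i|+|x_j|)$ for $l=i,j$. Adding these gives $|x_i|+|x_j|\le Y$, and so $|x_l|\le2\theta_lY$. The two magnitudes have densities at most $1$, and are independent of each other and of $(x',s)$. Given $s$, both units therefore disagree with probability at most $C\theta_i\theta_j(1+s^2/k)$. The same argument for one unit gives $C\theta_i(1+s^2/k)$.

Hence $\mathbb E[D^2\mid s]\le CB(1+s^2/k)$, where $B:=\Theta+\Theta^2$. The outputs can differ only if $2D>|s|$. Each value of $s$ is nonzero and has probability at most $C/\sqrt k$. By Markov's inequality,

$$\mathrm{dis}(h_{v,W},h_{v,U})\le\frac C{\sqrt k}\sum_{t\ge1}\min(1,B/t^2)+\frac{CB}k\le\frac{C\mu(B)}{\sqrt k}+\frac{CB}k\le\frac{C\Theta}{\sqrt k}.\qquad\square$$

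### 7.3. Proof of Theorem 5

Relabel $W$ as in Section 7.2, and write $g_T\circ f_W=h_{v,W}$. Lemma 1 gives $\mu(\Theta)\le C\sqrt k\rho$. The choice of $\tilde U$ gives $\Theta(\tilde U,W)\le2\Theta$, so $\|(\tilde U-W)^\top v\|\le2\Theta$.

By Lemma 4, some $f_V\in\hat F$ has $V^\top v=W^\top v$ and $\Theta(V,W)\le5\Theta$. Lemma 5 gives $\mathrm{dis}(h_{v,V},h_{v,W})\le C\rho$. Thus $R_T(h_{v,V})\le\epsilon+Cc_T\rho$.

For the dimension bound, factor $V-\tilde U$ as a $k\times2$ matrix times a $2\times n$ matrix. On $m$ inputs, the hidden units are then signs of $mk$ quadratic polynomials in $D=2(n+k)$ variables. For $mk\ge D$, Warren's bound allows at most $(16emk/D)^D$ sign patterns (Goldberg and Jerrum, 1995). Shattering $m\ge D$ points therefore requires $2^m\le2^k(16emk/D)^D$, which gives $m\le Cn\log(2k)$. □

**Lemma 4.** *Let $U,W$ have orthonormal rows and let $v\in\{-1,1\}^k$. There is a matrix $V$ with orthonormal rows such that $\mathrm{rank}(V-U)\le2$, $V^\top v=W^\top v$ and $\Theta(U,V)\le\sqrt2\,\|(U-W)^\top v\|$.*

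*Proof.* Let $O$ be a rotation within a plane that takes the unit vector $p=U^\top v/\sqrt k$ to $p'=W^\top v/\sqrt k$. Let $\Pi$ project onto that plane, and set $V=UO^\top$. Row $i$ moves by $\|p-p'\|\,\|\Pi u_i\|$. Since $\sum_i\|\Pi u_i\|^2\le2$, we have $\sum_i\|\Pi u_i\|\le\sqrt{2k}$. □

**Lemma 5.** *Let $k$ be odd, let $U,W$ have orthonormal rows, and suppose $U^\top v=W^\top v$. Then $\mathrm{dis}(h_{v,U},h_{v,W})\le C\mu(\Theta(U,W))/\sqrt k$.*

*Proof.* Assume $w_i=e_i$, $v=(1,\dots,1)$ and $\Theta:=\Theta(U,W)>0$. Put $\theta_i=\|u_i-e_i\|$. We smooth the network and differentiate it along a rotation from $W$ to $U$.

*Step 1: the rotation.* Add an input coordinate, and complete $U$ to a rotation matrix $O$ whose first $k$ rows are the $u_i$. Write $O=e^B$, where $B$ is real and antisymmetric with eigenvalues of modulus at most $\pi$. The spectral theorem gives $\|By\|\le\frac\pi2\|(O^\top-I)y\|$ for all $y$. Taking $y=e_i$ and $y=e_1+\dots+e_k$ yields

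$$\|Be_i\|\le\tfrac\pi2\theta_i\quad(i\le k),\qquad\textstyle\sum_{l\le k}B_{il}=0\quad(\text{all }i).\tag{9}$$

*Step 2: smoothing.* For $\tau\in(0,4]$, let $\zeta_\tau$ be the component of $\tanh(t/\tau)$ orthogonal to $t$ in Gaussian $L^2$. Define $\zeta_0$ likewise from $\mathrm{sign}(t)$. Then $\|\zeta_\tau-\zeta_0\|_2^2\le C\tau$. By continuity, $\|\zeta_\tau\|_2$ is bounded below on $[0,4]$. The function

$$\chi_\tau(t):=\sqrt{2/\pi}\,t+\|\zeta_0\|_2\,\zeta_\tau(t)/\|\zeta_\tau\|_2$$

is smooth and odd, satisfies $|\chi_\tau(t)|\le C(1+|t|)$, and has

$$\mathbb E\chi_\tau^2=1,\quad\mathbb E\chi_\tau'=\mathbb E[t\chi_\tau]=\sqrt{2/\pi},\quad\|\chi_\tau-\mathrm{sign}\|_2^2\le C\tau,\quad\|\chi'_\tau\|_2^2\le C/\tau.\tag{10}$$

Let $q(z)=\sum_Iq_I\prod_{i\in I}z_i$ be any symmetric multilinear polynomial. Put $\mathcal I:=\sum_{I\ni i}q_I^2$, which does not depend on $i$. Set $\tau_i:=\theta_i+\Theta/k$ and $p(x):=q(\chi_{\tau_1}(x_1),\dots,\chi_{\tau_k}(x_k))$.

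Terms with different index sets $I$ are orthogonal by parity. Using $1-\prod a_i\le\sum(1-a_i)$ for $a_i\in[-1,1]$, we get

$$\|p-q\circ f_W\|_2^2\le\sum_Iq_I^2\sum_{i\in I}\|\chi_{\tau_i}-\mathrm{sign}\|_2^2\le C\,\mathcal I\,\Theta.\tag{11}$$

*Step 3: differentiating.* Rotations preserve $\gamma$. Integrating along $e^{tB}$ therefore gives $\|p\circ O-p\|_2\le\|\nabla p\cdot Bx\|_2$. With $L_{il}:=x_l\partial_ip-x_i\partial_lp$, we have

$$\nabla p\cdot Bx=\sum_{i<l\le k}B_{il}L_{il}+\sum_{l>k}x_l\sum_{i\le k}B_{il}\partial_ip.$$

By (10), both $\|\partial_ip\|_2^2$ and $\|x_l\partial_ip\|_2^2$, for $l\ne i$, are at most $C\mathcal I/\tau_i$.

Expand $\langle L_{il},L_{i'l'}\rangle$ into products of one-dimensional integrals. Suppose coordinate $j$ lies in at most one of the two pairs, and write $\chi=\chi_{\tau_j}$. Its integrals pair one of $1,\chi,t,t\chi,\chi'$ with one of $1,\chi$. By parity and (10), none of these depends on $\tau_j$. We may thus change $\tau_j$ freely when evaluating the inner product. This has three consequences.

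- If the pairs are disjoint, make all the $\tau_j$ equal, so that $p$ is symmetric. Swapping $x_i$ and $x_l$ negates $L_{il}$ and preserves $L_{i'l'}$. The inner product is zero.
- If the pairs share only $i$, make all the $\tau_j$ equal to $\tau_i$. Then $K_i:=\langle L_{il},L_{il'}\rangle$ does not depend on $l,l'$, and $|K_i|\le C\mathcal I/\tau_i$.
- By the same reasoning, $K_0:=\langle\partial_ip,\partial_{i'}p\rangle$ is the same for all $i\ne i'$. Setting every $\tau_j=1$ gives $|K_0|\le C\mathcal I$.

The terms with $l>k$ are orthogonal to each other and to the first sum. The zero sums in (9) turn the remaining cross terms into sums of squares:

$$\|\nabla p\cdot Bx\|_2^2=\sum_{i<l\le k}B_{il}^2\|L_{il}\|_2^2-\sum_{i,l\le k}K_iB_{il}^2+\sum_{i\le k<l}B_{il}^2\big(\|\partial_ip\|_2^2-K_0\big).$$

This is at most $C\mathcal I\sum_{i\le k}\|Be_i\|^2/\tau_i\le C\mathcal I\Theta$. Combining with (11) and $f_U=f_W\circ O$ gives

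$$\|q\circ f_U-q\circ f_W\|_2^2\le C\,\mathcal I\,\Theta.$$

*Step 4: majority.* For $D\ge1$, the squared Fourier coefficients of majority above degree $D$ sum to at most $C/\sqrt D$ (O'Donnell, 2014, Chapter 5). Let $q$ be its truncation to degree $D$. Summing the tail bound gives $k\mathcal I=\sum_I|I|q_I^2\le C\sqrt D$. Hence

$$\mathrm{dis}(h_{v,U},h_{v,W})\le\frac{C\,\mathbf 1(D<k)}{\sqrt D}+\frac{C\sqrt D\,\Theta}k.$$

The choice $D=k$ gives $C\Theta/\sqrt k$, and $D=\lceil k/\Theta\rceil$ gives $C\sqrt{\Theta/k}$. □

### 7.4. Proofs of Theorems 4 and 6

Fix $U$ with orthonormal rows. Since $k$ is odd, we can choose sign vectors $v_S,v$ with $v_S\cdot v=1$. The learned network is $h_{v_S,U}$. Put $p:=U^\top v/\sqrt k$.

Let $z$ be a unit vector orthogonal to the rows of $U$, and let $0<\alpha\le c'\min\{1,R+\sqrt kR^2\}$ for a small absolute constant $c'$. Rotate the rows of $U$ through the angle $\alpha$ in the plane of $p$ and $z$, obtaining

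$$w_i=u_i+\frac{v_i}{\sqrt k}\big((\cos\alpha-1)p+(\sin\alpha)z\big).$$

The source labels are $h_{v_S,W}$ and the target labels are $h_z:=h_{v,W}$.

*Source risk.* We have $\Theta(U,W)\le\alpha\sqrt k$ and $\|(U-W)^\top v_S\|\le\alpha/\sqrt k$. Take $V$ from Lemma 4 for the vector $v_S$. Lemma 3 for the pair $(U,V)$ and Lemma 5 for the pair $(V,W)$ give

$$R_S(h_{v_S,U})\le\frac{C\alpha}k+\frac{C\mu(\alpha\sqrt k)}{\sqrt k}\le C\min\{\alpha,\ \sqrt\alpha\,k^{-1/4}\}\le R.$$

The last inequality uses the first entry of the minimum when $R\le k^{-1/2}$, and the second otherwise.

*The target labels.* Put $\xi:=p\cdot x$ and $\Delta:=\mathrm{median}_i(\sqrt k\,v_iu_i\cdot x-\xi)$. A majority of signs is the sign of the median, so

$$h_z(x)=\mathrm{sign}\big(Y+(z\cdot x)\sin\alpha\big),\qquad Y:=\Delta+\xi\cos\alpha.$$

Each $\sqrt kv_iu_i-p$ is orthogonal to $p$, so $\Delta$ is independent of $\xi$. The median of $k$ independent standard Gaussians has variance at most $C/k$, so $\mathbb E\Delta^2\le C$. The density of $Y$ is therefore at most $C$ everywhere and at least $c$ on $[-3,3]$. Moreover, $Y$ is a function of $Ux$, which is independent of the component of $x$ orthogonal to the rows of $U$.

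*Proof of Theorem 4.* The event $|Y|\le\sin\alpha$ has probability at least $c\alpha$. On it, each label has probability at least $\Pr(z\cdot x>1)$ given $Ux$. Every function of $Ux$ thus has target risk at least $c\alpha$. Take the largest allowed $\alpha$. □

*Proof of Theorem 6.* Let $\alpha$ be $c'$ times the minimum in the theorem. Draw $z$ uniformly from a $1$-separated set of at least $e^{c(n-k)}$ unit vectors orthogonal to the rows of $U$. The learned network does not depend on $z$.

For distinct $z,z'$ in this set, the event that $|z\cdot x|\le3$, $|z'\cdot x|\le3$ and $|(z-z')\cdot x|\ge1$ has probability at least $1/4$. It is independent of $Y$, so the lower bound on the density of $Y$ gives $\mathrm{dis}(h_z,h_{z'})\ge c\alpha$.

The upper bound on that density gives $\mathrm{dis}(h_z,\mathrm{sign}\,Y)\le C\alpha$. Each target label therefore has entropy at most $C\alpha\log(1/\alpha)$ given its input. The inputs are independent of $z$, so the mutual information between $z$ and the target sample is at most

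$$Cm_T\alpha\log(1/\alpha)\le C(m_T\alpha\log m_T+1)\le C(c'(n-k)+1).$$

For small $c'$ and $n-k\ge C$, Fano's inequality shows that any estimate of $z$ is wrong with probability at least $1/2$. Apply this to the estimate that selects the $h_z$ nearest to $\hat h$. Whenever it is wrong, $R_T(\hat h)\ge c\alpha/2$. □
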